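# Inverse Multidimensional Scaling for Global Minima

Claude

*Autonomous unpublished manuscript*

**Abstract:** For which dissimilarities is a given configuration the global minimum of STRESS? For unit weights we determine this set up to a dilation that depends only on the roundness $\theta\in(0,1]$ of the configuration. In every dimension $p\ge2$, and for any number of points, a local minimum of full rank becomes the unique global minimum when its residuals are multiplied by $\theta/14$. When they are multiplied by $\theta/18$, a single convex program recovers the configuration from the new dissimilarities alone. The order $\theta$ is best possible. Unless P = NP, no polynomial-time test approximates the set better than the Hessian test does, in the worst case and apart from an absolute constant. We also give a version for $p=1$, and conditions under which all local minima of penalized full-dimensional scaling are global.

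**Keywords:** Metric multidimensional scaling; Inverse map; Global minimum; Convex relaxation; Hardness of approximation.

## 1. Introduction

Metric multidimensional scaling (MDS) starts from a symmetric, nonnegative $n\times n$ matrix $\Delta=\{\delta_{ij}\}$ of *dissimilarities*, with zero diagonal. A *configuration* is a column-centered $n\times p$ matrix $X$. Its rows are the points $x_i$, and their Euclidean distances $d_{ij}(X)$, or $d_{ij}$, form the matrix $D(X)$. The aim is to minimize the STRESS

$$\sigma(X,\Delta)\triangleq\sum_{i<j}(\delta_{ij}-d_{ij}(X))^2. \tag{1.1}$$

All weights in this paper are equal to one. We write $\sigma(X)$ if $\Delta$ is understood, and uniqueness of a configuration always means uniqueness up to rotation and reflection.

The usual algorithms produce local minima of (1.1), while the user wants the global one. De Leeuw and Groenen (1997) proposed to study this difference by fixing $X$ and letting the data vary. Define the *inverse maps*

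$$\mathcal G(X)\triangleq\{\Delta\mid X\text{ is a global minimum of }\sigma(\cdot,\Delta)\}, \tag{1.2}$$

$$\mathcal L(X)\triangleq\{\Delta\mid \sigma(\cdot,\Delta)\text{ has zero gradient and positive semidefinite Hessian at }X\}. \tag{1.3}$$

STRESS is smooth at its local minima (De Leeuw 1984). Thus $\mathcal L(X)$ contains every $\Delta$ for which $X$ is a local minimum, and in particular it contains $\mathcal G(X)$. Both sets are convex and contain $D(X)$. The set $\mathcal L(X)$ is given by linear constraints and one linear matrix inequality. De Leeuw and Groenen described it, together with the inverse maps for stationary points and for full-dimensional scaling. They did not obtain $\mathcal G(X)$ in a fixed low dimension.

Our purpose is to compare the two sets. Multiplying all residuals of $X$ by $\lambda\in[0,1]$ gives the dissimilarities

$$\Delta_\lambda\triangleq D(X)+\lambda(\Delta-D(X)). \tag{1.4}$$

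We assume throughout that $X$ has rank $p$. Let $R\triangleq\max_i\|x_i\|$, and let $\omega^2$ be the smallest eigenvalue of $X'X/n$. The *roundness* of $X$ is

$$\theta=\theta(X)\triangleq p\,\omega^2/R^2\in(0,1]. \tag{1.5}$$

It is 1 for a regular polygon. It is about $p/(p+2)$ for points that fill a ball evenly, and about $1/3$ for points that fill a cube. There are three main results.

- If $p\ge2$ and $\Delta\in\mathcal L(X)$, then $X$ is the unique global minimum for $\Delta_\lambda$ whenever $\lambda\le\theta/14$ (Theorem 3.2). For given roundness the factor does not depend on $n$, on $p$, or on the size of the residuals.
- If moreover $\lambda\le\theta/18$, then $XX'$ is the unique solution of a convex program that uses only $\Delta_\lambda$ and $p$ (Corollary 4.2). Thus $p$-dimensional scaling is a convex problem on a dilated copy of every set $\mathcal G(X)$.
- There is an absolute constant $K$ such that, for $\theta\le1/4$, it is NP-hard to approximate $\mathcal G(X)$ in this sense with the factor $K\theta/(1+K\theta)$ on configurations of roundness at least $\theta$ (Theorem 6.1).

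The standard certificate of global optimality is that $X$ also solves the convex full-dimensional problem (De Leeuw 1993). It never applies to Euclidean data of dimension larger than $p$. Tunneling (Groenen and Heiser 1996) and penalized full-dimensional scaling (De Leeuw 2024) often find the global minimum, but they do not certify it. For $p=1$ there are exact combinatorial methods (Hubert and Arabie 1986), which can take exponential time. Demaine et al. (2021) prove NP-hardness and give an approximation scheme for STRESS with Kamada–Kawai weights. For S-STRESS with exact data, non-global local minima disappear when dimensions are added (Criscitiello et al. 2025; Criscitiello 2026; Yan and Zhao 2026). Here the data are not exact, and the minimum is sought in the original dimension.

In geometric terms $\mathcal G(X)$ is a Voronoi cell. Cifuentes et al. (2022) determine such cells for matrices of low rank. For general varieties they construct inner approximations by semidefinite programming, without a dilation bound of the present kind. Our second result is also in the spirit of the stable instances of Bilu and Linial (2012).

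## 2. Using Stationarity

Let $A_{ij}\triangleq(e_i-e_j)(e_i-e_j)'$, with $e_i$ the unit vectors, so that $d_{ij}^2(X)=\operatorname{tr}A_{ij}XX'$. The matrix $V\triangleq\sum_{i<j}A_{ij}$ acts as $nI$ on centered vectors. Matrix norms are Frobenius norms, and $\preceq$ is the semidefinite order. We put $G\triangleq XX'$, and $P$ is the orthogonal projector on the column space of $X$.

STRESS is differentiable at $X$ if and only if $\delta_{ij}=0$ whenever $d_{ij}=0$. This holds at a local minimum, because the directional derivatives along $H$ and $-H$ add up to $-4\sum\delta_{ij}\|h_i-h_j\|$, the sum being over coincident pairs. We can then write

$$\delta_{ij}=b_{ij}d_{ij}(X),\qquad b_{ij}\ge0,\qquad B\triangleq\sum_{i<j}b_{ij}A_{ij}, \tag{2.1}$$

and the stationary equations are $BX=nX$.

For $\beta,\tau\ge0$ we say that $(X,\Delta)$ has *type* $(\beta,\tau)$ if the numbers in (2.1) can be chosen such that

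$$b_{ij}\ge\beta\ \text{ for all } i\ne j,\qquad BX=nX,\qquad B\preceq(1+\tau)nI. \tag{2.2}$$

The case $\tau=0$ is the condition for a full-dimensional solution. From (2.2) it follows that

$$B-V\preceq\tau n(I-P). \tag{2.3}$$

The first lemma makes the remainder in the convexity argument for full-dimensional scaling explicit.

**Lemma 2.1 (Remainder).** *Suppose (2.1) holds. Let $Z$ be a configuration in any dimension, and $C=ZZ'$. Then*

$$\sigma(Z)-\sigma(X)=\sum_{i<j}b_{ij}(d_{ij}(Z)-d_{ij})^2+\operatorname{tr}(V-B)(C-G). \tag{2.4}$$

*This identity does not require $X$ to have full rank. If $(X,\Delta)$ has type $(\beta,\tau)$, the last term is at least $-\tau n\operatorname{tr}(I-P)C$.*

*Proof.* For $\delta=bd$ and any $z$ we have

$$(\delta-z)^2-(\delta-d)^2=b(z-d)^2+(1-b)(z^2-d^2). \tag{2.5}$$

Summing over pairs gives (2.4). The last statement follows from $(V-B)G=0$ and (2.3). ■

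The next lemma averages the Hessian over the coordinate axes. This device is familiar from low-rank semidefinite programming (Bandeira, Boumal, and Voroninski 2016) and from work on S-STRESS (Criscitiello et al. 2025).

**Lemma 2.2 (Spectrum).** *If $p\ge2$ and $\Delta\in\mathcal L(X)$, then $(X,\Delta_\lambda)$ has type $(1-\lambda,\ \lambda/(p-1))$.*

*Proof.* Take $b_{ij}=0$ for coincident pairs, and put $u_{ij}=(x_i-x_j)/d_{ij}$ for the others. Half the second derivative of STRESS along $H$ is

$$\operatorname{tr}H'(V-B)H+\sum_{i<j}b_{ij}\{u_{ij}'(h_i-h_j)\}^2. \tag{2.6}$$

Let $H$ have a centered vector $f$ in one column and zeros elsewhere, and add (2.6) over the $p$ choices of the column. This gives $pf'Vf-(p-1)f'Bf\ge0$, so $B\preceq\frac{p}{p-1}nI$. For $\Delta_\lambda$ use the numbers $1-\lambda+\lambda b_{ij}$, whose matrix is $(1-\lambda)V+\lambda B$. ■

Let $m\triangleq\max_i n^{-1}\sum_j\delta_{ij}$ be the largest row mean of the dissimilarities under consideration.

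**Lemma 2.3 (Radius).** *All points of any stationary configuration have norm at most $m$. If $(X,\Delta)$ has type $(\beta,\tau)$ with $\tau\le1$, then $R^2\le m^2\le2(1+\tau)R^2$.*

*Proof.* The stationary equations for $Y$ express $ny_i$ as a combination of unit vectors with coefficients $\delta_{ij}$. This proves the first statement, and also $R\le m$.

Next, $\sum_jb_{ij}$ is a diagonal element of $B$, so it is at most $(1+\tau)n\le2n$. We have $d_{ij}^2=2x_i'(x_i-x_j)+\|x_j\|^2-\|x_i\|^2$ and $\sum_jb_{ij}(x_i-x_j)=nx_i$. Therefore

$$\sum_jb_{ij}d_{ij}^2\le2n\|x_i\|^2+2n(R^2-\|x_i\|^2)=2nR^2.$$

By Cauchy–Schwarz, $(\sum_j\delta_{ij})^2\le(1+\tau)n\cdot2nR^2$. ■

We also need two known facts about Gram matrices; compare Criscitiello et al. (2025, Section 3.3) and Cifuentes et al. (2022, Theorem 3.2).

**Lemma 2.4 (Gram).** *If $M$ is symmetric and doubly centered, then*

$$\sum_{i<j}(\operatorname{tr}A_{ij}M)^2=2\|M\|^2+n\sum_iM_{ii}^2+(\operatorname{tr}M)^2. \tag{2.7}$$

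*If $C$ is symmetric of rank at most $p$, then*

$$\|C-G\|^2\ge2n\omega^2\operatorname{tr}(I-P)C. \tag{2.8}$$

*Proof.* For (2.7), expand $\frac12\sum_{i,j}(M_{ii}+M_{jj}-2M_{ij})^2$. For (2.8), put

$$S_0\triangleq G+n\omega^2(I-P). \tag{2.9}$$

The $p$ largest eigenvalues of $S_0$ are those of $G$. By the theorem of Eckart and Young (1936), $\|C-S_0\|^2\ge\|G-S_0\|^2$. Expanding gives (2.8). ■

If all points of $Z$ have norm at most $m$, then $d_{ij}(Z)+d_{ij}\le2(R+m)$. Applying (2.7) to $ZZ'-G$ gives

$$\sum_{i<j}(d_{ij}(Z)-d_{ij})^2\ \ge\ \frac{\|ZZ'-G\|^2}{2(R+m)^2}. \tag{2.10}$$

## 3. The Inverse Global Minimum Map

We begin with a test for global optimality that allows $V-B$ to have negative eigenvalues.

**Theorem 3.1 (Certificate).** *If $(X,\Delta)$ has type $(\beta,\tau)$ and*

$$\tau(R+m)^2<\beta\omega^2, \tag{3.1}$$

*then $X$ is the unique global minimum of STRESS in $p$ dimensions.*

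*Proof.* STRESS is coercive on centered configurations, so it has a global minimum $Y$. This is stationary, and by Lemma 2.3 its points have norm at most $m$. Lemma 2.1, together with (2.8) and (2.10), gives

$$0\ge\sigma(Y)-\sigma(X)\ge\frac12\left\{\frac{\beta}{(R+m)^2}-\frac{\tau}{\omega^2}\right\}\|YY'-G\|^2.$$

Hence $YY'=XX'$. ■

For a round configuration, (3.1) asks that $\tau$ be at most of order $1/p$. By Lemma 2.2, local optimality already forces this order. The necessary and the sufficient condition therefore differ only by a dilation.

**Theorem 3.2 (Shrinking).** *Let $p\ge2$, $\Delta\in\mathcal L(X)$, and $0\le\lambda\le\theta/14$. Then $X$ is the unique global minimum for $\Delta_\lambda$. Consequently*

$$D(X)+\frac{\theta}{14}\{\mathcal L(X)-D(X)\}\ \subseteq\ \mathcal G(X)\ \subseteq\ \mathcal L(X). \tag{3.2}$$

*Proof.* By Lemma 2.2, $(X,\Delta_\lambda)$ has type $(\beta,\tau)$ with $\beta\ge13/14$, $\tau\le1/14$, and

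$$\tau\le2\lambda/p\le\omega^2/(7R^2).$$

Lemma 2.3 gives $m\le3R/2$ for $\Delta_\lambda$. Thus $\tau(R+m)^2\le\frac{25}{28}\omega^2<\beta\omega^2$, and Theorem 3.1 applies. ■

De Leeuw and Groenen suggested the size of an inverse set as a measure of how well a configuration pins down the data. For global minima this size can now be estimated.

**Corollary 3.3 (Size).** *Let $p\ge2$. Then $\mathcal G(X)$ and $\mathcal L(X)$ have the same affine hull. If a linear function of the residuals $\Delta-D(X)$ has maximum $a$ on $\mathcal L(X)$, then its maximum on $\mathcal G(X)$ lies between $\theta a/14$ and $a$. The number $a$ is the value of a semidefinite program.*

*Proof.* Use (3.2), and the fact that the gradient and the Hessian at $X$ are affine in $\Delta$. ■

As an illustration, take the Square Example of De Leeuw and Groenen. Here $X$ is the unit square, with $R^2=1/2$, $\omega^2=1/4$, and $\theta=1$. It is stationary when the sides have dissimilarity $1+t$ and the diagonals have dissimilarity $\sqrt2(1-t)$.

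For $0<t<1$ these data are the distances of a tetrahedron, so the square is not the full-dimensional solution. (The two halves of this segment appear to be interchanged in Section 6 of their paper.) The type is $(1-t,t)$, and $4m=2(1+t)+\sqrt2(1-t)$. Condition (3.1) shows that the square is the global minimum in the plane for $0\le t\le0.09$. At $t=1$ it is not, because those data can be fitted exactly on a line.

For $p=1$ the Hessian is $2V$ whatever the data are, so it carries no information. We replace it by a test familiar from seriation. Call $X$ *stable under relocation* if STRESS cannot be lowered by moving a single point anywhere on the line. This is necessary for a global minimum, and it is checked by minimizing $n$ piecewise quadratic functions of one variable. We shall use the identity

$$\sigma(Y,\Delta_\lambda)-\sigma(X,\Delta_\lambda)=(1-\lambda)\sum_{i<j}(d_{ij}(Y)-d_{ij})^2+\lambda\{\sigma(Y,\Delta)-\sigma(X,\Delta)\}, \tag{3.3}$$

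which holds in every dimension because its left side is affine in $\lambda$.

**Theorem 3.4 (Line).** *Let $p=1$, and let $X$ be stable under relocation for $\Delta$. If $0\le\lambda\le\theta/32$, then $X$ is the unique global minimum for $\Delta_\lambda$.*

*Proof.* Small moves of single points show that $X$ is a differentiable stationary point. For pairs with $\delta_{ij}>0$ define the convex function

$$\phi_{ij}(h)=|x_i-x_j+h|-d_{ij}-h\operatorname{sign}(x_i-x_j).$$

By stationarity, for every vector $H$,

$$\sigma(X+H,\Delta)-\sigma(X,\Delta)=H'VH-2\sum_{i<j}\delta_{ij}\phi_{ij}(h_i-h_j). \tag{3.4}$$

Stability under relocation therefore gives, for all $i$ and $h$,

$$2\sum_j\delta_{ij}\phi_{ij}(h)\le nh^2. \tag{3.5}$$

By convexity, $2\phi_{ij}(h_i-h_j)\le\phi_{ij}(2h_i)+\phi_{ji}(2h_j)$. So for centered $H$ the difference (3.4) is at least $n\|H\|^2-2n\|H\|^2=-n\|H\|^2$.

Since $\phi_{ij}(4R)+\phi_{ij}(-4R)\ge4R$, (3.5) also shows that the row means of $\Delta$ are at most $4R$. Those of $D(X)$ are at most $\sqrt2R$, by Lemma 2.3 with $\tau=0$. Thus $\Delta_\lambda$ has $m\le3R/2$.

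Let $Y$ be a global minimum for $\Delta_\lambda$, reflected so that $X'Y\ge0$, and put $H=Y-X$. Then

$$\|YY'-G\|^2\ge\tfrac12\|Y+X\|^2\|H\|^2\ge\tfrac12n\omega^2\|H\|^2.$$

Lemma 2.3, (2.10), and (3.3) now give $0\ge\{(1-\lambda)\theta/25-\lambda\}\,n\|H\|^2$. The factor in braces is positive, so $H=0$. ■

## 4. Computing the Global Minimum

So far the configuration was given. We now find it from the dissimilarities. The idea is to take some of the curvature of STRESS, as a function of the Gram matrix, and use it to convexify the rank constraint.

Let $\mathcal C$ be the compact convex set of doubly centered positive semidefinite matrices $C$ with all $c_{ii}\le m^2$. On this set $t_{ij}\triangleq\operatorname{tr}A_{ij}C$ lies in $[0,4m^2]$. Fix $\alpha>0$, and let $\psi_{ij}$ be the greatest convex minorant on $[0,4m^2]$ of

$$t\mapsto(\delta_{ij}-\sqrt t)^2-\alpha t^2. \tag{4.1}$$

For a positive semidefinite matrix $S$ with eigenvalues $s_1\ge s_2\ge\cdots$, put $\|S\|_{(p)}^2=s_1^2+\cdots+s_p^2$. Define

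$$N(C)\triangleq\sup_{S\succeq0}\{2\operatorname{tr}SC-\|S\|_{(p)}^2\}. \tag{4.2}$$

This is the square of the $p$-support norm of Argyriou, Foygel, and Srebro (2012), applied to the eigenvalues of $C$. Grussler, Rantzer, and Giselsson (2018) use it to relax least squares problems with a rank constraint.

Taking $S=C$ shows that $N(C)\ge\|C\|^2$. If $C$ has rank at most $p$ there is equality, because von Neumann's trace inequality then gives $\operatorname{tr}SC\le\|S\|_{(p)}\|C\|$.

Our program minimizes over $\mathcal C$ the function

$$F(C)\triangleq\sum_{i<j}\psi_{ij}(t_{ij})+\alpha\Big\{n\sum_ic_{ii}^2+(\operatorname{tr}C)^2+2N(C)\Big\}. \tag{4.3}$$

Every term is convex. By (2.7) we also have

$$F(C)=\sum_{i<j}\{\psi_{ij}(t_{ij})+\alpha t_{ij}^2\}+2\alpha\{N(C)-\|C\|^2\}. \tag{4.4}$$

**Theorem 4.1 (Convex).** *For every $\Delta$, the minimum of $F$ on $\mathcal C$ is a lower bound for STRESS in $p$ dimensions. Suppose that $(X,\Delta)$ has type $(\beta,\tau)$, with*

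$$4\alpha(R+m)^2\le\beta,\qquad\tau<4\alpha\omega^2. \tag{4.5}$$

*Then $G\in\mathcal C$, $F(G)=\sigma(X)$, and for all $C\in\mathcal C$*

$$F(C)-F(G)\ge\Big(2\alpha-\frac{\tau}{2\omega^2}\Big)\|C-G\|^2. \tag{4.6}$$

*Proof.* By Lemma 2.3, the Gram matrix of any stationary configuration belongs to $\mathcal C$. If $Y$ is a global minimum in $p$ dimensions, (4.4) gives $F(YY')\le\sigma(Y)$. This proves the first statement.

For $t\in[0,4m^2]$, the first condition in (4.5) implies $b_{ij}(\sqrt t-d_{ij})^2\ge\alpha(t-d_{ij}^2)^2$. By (2.5), the function (4.1) is therefore at least

$$(\delta_{ij}-d_{ij})^2+(1-b_{ij})(t-d_{ij}^2)+\alpha(t-d_{ij}^2)^2-\alpha t^2,$$

with equality at $t=d_{ij}^2$. This expression is affine in $t$. Hence it is also a minorant of $\psi_{ij}$, again with equality at $d_{ij}^2$. It follows that $F(G)=\sigma(X)$.

Substitute these minorants in (4.4), and use (2.3) and (2.7). We find

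$$F(C)-\sigma(X)\ge2\alpha\Gamma-\tau n\operatorname{tr}(I-P)C,\qquad\Gamma\triangleq\|C-G\|^2+N(C)-\|C\|^2.$$

Taking $S=S_0$ from (2.9) in (4.2) gives

$$N(C)\ge2\operatorname{tr}GC+2n\omega^2\operatorname{tr}(I-P)C-\|G\|^2,$$

which says that $\Gamma\ge2n\omega^2\operatorname{tr}(I-P)C$. Thus $F(C)-\sigma(X)\ge(2\alpha-\tau/(2\omega^2))\Gamma$. Since $\Gamma\ge\|C-G\|^2$, this proves (4.6). ■

One choice of $\alpha$ serves all configurations.

**Corollary 4.2 (Recovery).** *Let $p\ge2$, $\Delta\in\mathcal L(X)$, and $0\le\lambda\le\theta/18$. Form the program (4.3) for the data $\Delta_\lambda$, with $\alpha=1/(17m^2)$. Its unique solution is $XX'$, and $F(C)-F(G)\ge\alpha\|C-G\|^2/162$ on $\mathcal C$.*

*Proof.* By Lemma 2.2 we have $\beta\ge17/18$, $\tau\le1/18$, and $\tau\le\omega^2/(9R^2)$. By Lemma 2.3, $R^2\le m^2\le19R^2/9$. Hence

$$4\alpha(R+m)^2\le\frac{16}{17}\le\beta,\qquad\tau\le\frac{19\,\omega^2}{81\,m^2}=\frac{323}{324}\cdot4\alpha\omega^2.$$

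Now apply Theorem 4.1. ■

The program is tractable. The second derivative of (4.1) is nonincreasing, so $\psi_{ij}$ follows (4.1) up to one point and is linear after it. The function $N$ has a semidefinite representation (Grussler et al. 2018). For rational data the ellipsoid method (Grötschel, Lovász, and Schrijver 1988) therefore minimizes $F$ to within $\varepsilon$ in time polynomial in the length of the input and $\log(1/\varepsilon)$. Under the conditions of Corollary 4.2, the quadratic growth of $F$ converts this into the same guarantee for $XX'$.

## 5. Penalized Full-dimensional Scaling

De Leeuw (2024) partitions a centered $n\times n$ configuration as $Z=[Z_1\mid Z_2]$, where $Z_1$ has $p$ columns, and minimizes

$$\pi(Z)\triangleq\sigma(Z)+\mu n\|Z_2\|^2 \tag{5.1}$$

by majorization. He reports that this often leads to the global minimum in $p$ dimensions. We give conditions under which there is no other local minimum.

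**Theorem 5.1 (Penalty).** *Suppose $(X,\Delta)$ has type $(\beta,\tau)$, and $\mu>0$ satisfies*

$$\tau\le\mu<\frac{\beta\omega^2}{12(R+m)^2}. \tag{5.2}$$

*Then every local minimum of $\pi$ has $Z_2=0$ and $Z_1Z_1'=XX'$. In particular, this holds for the data $\Delta_\lambda$ if $p\ge2$, $\Delta\in\mathcal L(X)$, $\mu>0$, and $2\lambda/p\le\mu\le\theta/(80p)$.*

*Proof.* Let $Z$ be a local minimum. As in Section 2, STRESS is differentiable at $Z$. Let $\tilde B$ be the matrix (2.1) for $Z$, with zero coefficients for coincident pairs. The stationary equations are

$$\tilde BZ_1=nZ_1,\qquad\tilde BZ_2=(1+\mu)nZ_2. \tag{5.3}$$

Hence $Z_1'Z_2=0$. As in Lemma 2.3, the points of $Z$ have norm at most $m$.

The column spaces of the two blocks are orthogonal, and $Z$ has rank less than $n$. So $Zv=0$ for a unit vector $v$ supported in one of the blocks. For centered $f$, (2.6) shows that half the second derivative of $\pi$ along $fv'$ is at most $f'((1+\mu)nI-\tilde B)f$. Therefore $\tilde B\preceq(1+\mu)nI$. With $P_1$ the projector on the column space of $Z_1$, (5.3) sharpens this to

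$$\tilde B-nI\preceq\mu n(I-P_1). \tag{5.4}$$

Put $C=ZZ'$ and $C_1=Z_1Z_1'$. Take unit vectors $v_1$ and $v_2$ in the two blocks, and rotate their plane over an angle $t$. This leaves STRESS unchanged, and changes the penalty by $\mu n(\|Zv_1\|^2-\|Zv_2\|^2)\sin^2t$. So no singular value of $Z_2$ exceeds a singular value of $Z_1$. Thus $C_1$ is a best approximation to $C$ of rank at most $p$, and $\|C_1-G\|\le2\|C-G\|$. Using (2.8) and $n\omega^2G\preceq G^2$, we obtain

$$n\omega^2\operatorname{tr}(I-P)C_1\le2\|C-G\|^2, \tag{5.5}$$

$$n\omega^2\operatorname{tr}(I-P_1)G\le\|(I-P_1)(G-C_1)\|^2\le4\|C-G\|^2. \tag{5.6}$$

Now apply Lemma 2.1 twice, once at $X$ and once at $Z$. With (2.10), (5.3), and (5.4) this gives

$$\sigma(Z)-\sigma(X)\ge\frac{\beta\|C-G\|^2}{2(R+m)^2}-\tau n\operatorname{tr}(I-P)C_1-\tau n\|Z_2\|^2,$$

$$\sigma(X)-\sigma(Z)\ge\mu n\|Z_2\|^2-\mu n\operatorname{tr}(I-P_1)G.$$

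Add the two, and use (5.5), (5.6), and $\tau\le\mu$. The result is

$$0\ge\Big\{\frac{\beta}{2(R+m)^2}-\frac{6\mu}{\omega^2}\Big\}\|C-G\|^2.$$

So $C=G$. Then also $C_1=G$, and $Z_2=0$.

In the last statement of the theorem $\lambda\le1/160$. Lemmas 2.2 and 2.3 give $\tau\le\mu$, $\beta\ge159/160$, and $12\mu(R+m)^2\le75\omega^2/80$. Thus (5.2) holds. ■

## 6. Limits of Approximation

One may hope that a more refined test than the Hessian would remove $\theta$ from (3.2), or bring the factor close to one. We show that neither is possible in polynomial time, unless P = NP. An input consists of the coordinates of $X$ and the ratios $\delta_{ij}/d_{ij}$, all rational. For such inputs the Hessian test and the relocation test take polynomial time.

**Theorem 6.1 (Hard).** *There is an absolute constant $K$ with the following property. Fix $p\ge1$ and a rational $\theta_0\in(0,1/4]$. Let $X$ have distinct points and $\theta(X)\ge\theta_0$, and let $X$ be a local minimum for $\Delta$. It is NP-hard to distinguish between the cases*

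*(i) $\Delta\in\mathcal G(X)$;*

*(ii) $\Delta_\lambda\notin\mathcal G(X)$ for all $\lambda$ with $K\theta_0/(1+K\theta_0)\le\lambda\le1$.*

The proof uses two lemmas, which are proved in the Appendix. The first supplies a hard problem about signs. We write $\mathbf 1$ for the vector of ones.

**Lemma 6.2 (Signs).** *There is a rational $\gamma\in(0,1)$ with the following property. Given a symmetric rational $q\times q$ matrix $E$ with $\sum_v|E_{uv}|\le10$ for all $u$, it is NP-hard to distinguish between the cases*

*(i) $s'Et\le\mathbf 1'E\mathbf 1-\gamma\nu$ for all $s,t\in\{\pm1\}^q$ with $\mathbf 1's\ge0$, where $\nu$ is the total number of negative elements in $s$ and $t$;*

*(ii) $s'Es\ge\mathbf 1'E\mathbf 1+\gamma q$ for some $s\in\{\pm1\}^q$.*

The second supplies an MDS problem whose global minima are indexed by signs. It is convenient to work with functions of the form

$$f(Y)=\|Y\|^2-2\sum_{i<j}a_{ij}d_{ij}(Y), \tag{6.1}$$

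where $Y$ need not be centered. If there are $n$ points and $\delta_{ij}=na_{ij}$, then on centered configurations STRESS equals $nf$ plus a constant.

A *rod* of length $\ell$ is a pair of points at $\pm\ell$ on a coordinate axis. On each of the $p$ axes we place $q$ *short* rods, of lengths $1+(u-1)/q$, and $q$ *long* rods, of lengths $3+(v-1)/q$, where $u,v=1,\dots,q$. Call this configuration of $4pq$ points $X^0$. If $\xi$ assigns a sign to each rod, $X^\xi$ is obtained by interchanging the two ends of each rod with a negative sign. We call $\xi$ *normalized* if on each axis the signs of the short rods have a nonnegative sum.

Put $c_{ij}=1/(8pq)$ for points on different axes, $c_{ij}=(p+1)/(4p)$ for the two ends of a rod, and $c_{ij}=0$ otherwise. Let $f_0$ be the function (6.1) with coefficients $a^0_{ij}=c_{ij}d_{ij}(X^0)$. Clearly $f_0(X^\xi)=f_0(X^0)$ for all $\xi$.

**Lemma 6.3 (Rods).** *Let $\kappa=1/(40000p)$. For every $Y$ there are a normalized $\xi$ and an orthogonal matrix $O$ such that*

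$$f_0(Y)-f_0(X^0)\ge\kappa\|YO-X^\xi\|^2.$$

*Proof of Theorem 6.1.* Let $E$ be as in Lemma 6.2.

*Coupling the rods.* We define a function $g(Y)=\sum_{i<j}g_{ij}d_{ij}(Y)$. Consider a short rod $u$ and a long rod $v$ on the same axis, with lengths $\ell_u$ and $\ell_v$. If $E_{uv}\ge0$, give the coefficient $|E_{uv}|/(2\ell_u)$ to the two pairs of their ends that lie on opposite sides of the origin in $X^0$. If $E_{uv}<0$, give it to the two pairs that lie on the same side.

When the rods have signs $s_u$ and $t_v$, these pairs are at distance $\ell_v+\ell_us_ut_v$ in the first case and $\ell_v-\ell_us_ut_v$ in the second. In both cases they contribute $E_{uv}s_ut_v$ plus a constant.

At $X^0$, the gradient of the terms defined so far consists of opposite vectors at the two ends of each rod. They are directed along the rod and have length at most 5. Choose the coefficient of the pair of ends of the rod so as to cancel them. All other coefficients are zero. Then

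$$\nabla g(X^0)=0,\qquad\sum_j|g_{ij}|\le10,\qquad g(X^\xi)-g(X^0)=\sum_{k=1}^p(s_k'Et_k-\mathbf 1'E\mathbf 1), \tag{6.2}$$

where $s_k$ and $t_k$ are the sign vectors of the short and the long rods on axis $k$.

Suppose $\xi$ has $\nu$ negative signs. The pairs that involve a reversed rod have absolute coefficients adding up to at most $20\nu$. Each such pair changes two rows of the gradient, each by at most $2|g_{ij}|$. So the norms of the rows of $\nabla g(X^\xi)$ add up to at most $80\nu$. As each of them is at most 10, we have $\|\nabla g(X^\xi)\|^2\le800\nu$.

Pairs with $g_{ij}\ne0$ are at distance at least one in $X^\xi$. For $x\neq0$ we have $0\le\|x+h\|-\|x\|-x'h/\|x\|\le\|h\|^2/(2\|x\|)$. It follows that

$$g(X^\xi+H)\le g(X^\xi)+\sqrt{800\nu}\,\|H\|+10\|H\|^2. \tag{6.3}$$

*Comparing the minima.* Let $\varepsilon=\gamma\kappa/800$ and $f=f_0-2\varepsilon g$. The coefficients $a^0_{ij}+\varepsilon g_{ij}$ are nonnegative, because $g_{ij}$ can be negative only for the two ends of a rod, where $a^0_{ij}\ge1/2$.

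Given $Y$, take $\xi$ and $O$ from Lemma 6.3, and put $H=YO-X^\xi$. Using (6.3) and $20\varepsilon\le\kappa/2$, and then minimizing over $\|H\|$, we find

$$\begin{aligned}f(Y)-f(X^0)&\ge\frac\kappa2\|H\|^2-2\varepsilon\sqrt{800\nu}\,\|H\|-2\varepsilon\{g(X^\xi)-g(X^0)\}\\&\ge-2\varepsilon\{\gamma\nu+g(X^\xi)-g(X^0)\}.\end{aligned} \tag{6.4}$$

In case (i) of Lemma 6.2 the right side is nonnegative, by (6.2). Thus $X^0$ is a global minimum of $f$.

In both cases $X^0$ is a local minimum. Indeed, if $Y$ is close to $X^0$, then $H$ is small by Lemma 6.3, so $D(X^\xi)$ is close to $D(X^0)$. There are finitely many $\xi$, so for $Y$ close enough the two matrices are equal. The signs are then constant on each axis, and by normalization they are all positive. The right side of (6.4) is then zero.

In case (ii), use the vector $s$ of Lemma 6.2 for the short and the long rods on every axis. For this $\xi$,

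$$f(X^\xi)-f(X^0)\le-2\varepsilon p\gamma q=-\gamma_1q, \tag{6.5}$$

where $\gamma_1>0$ is an absolute constant, since $\varepsilon p$ does not depend on $p$.

*Adjusting the roundness.* Let $n=\lfloor pq/\theta_0\rfloor$, so that $n\ge4pq$ and $n\ge pq/(2\theta_0)$. Add $n_1=n-4pq$ distinct rational points on the first axis, with mean zero and norms at most $1/n$. Call them $X^1$, and call the whole configuration $X$. Then $X'X\succeq20qI$ and $R\le4$, so $\theta(X)\ge20pq/(16n)\ge\theta_0$.

Put $a_{ij}=d_{ij}(X^1)/n_1$ for two new points, and $a_{ij}=0$ for a new and an old point. This adds to $f$ a function of the new points $Y^1$ only. By Cauchy–Schwarz that function is at least $\|Y^1\|^2-2\|X^1\|\|Y^1\|\ge-\|X^1\|^2$, with equality at $X^1$. Let $\delta_{ij}=na_{ij}$. Then $X$ is a local minimum of STRESS in both cases, and a global minimum in case (i). The construction takes polynomial time, and all ratios $\delta_{ij}/d_{ij}$ are rational.

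In case (ii), let $Y$ consist of $X^1$ and the configuration $X^\xi$ of (6.5). Among the old points at most $8pq^2$ distances differ from those in $X$, each by at most 8. Distances between old and new points differ by at most $2/n$. Thus (3.3) and (6.5) give

$$\sigma(Y,\Delta_\lambda)-\sigma(X,\Delta_\lambda)\le516(1-\lambda)pq^2-\lambda\frac{\gamma_1pq^2}{2\theta_0}.$$

With $K=1100/\gamma_1$, this is negative whenever $K\theta_0/(1+K\theta_0)\le\lambda\le1$. ■

**Corollary 6.4 (Optimal).** *Fix $p$ and $\theta_0$ as in Theorem 6.1, and let $K\theta_0/(1+K\theta_0)\le\lambda\le1$. Suppose that a family of sets $\mathcal S(X)$ satisfies*

$$D(X)+\lambda\{\mathcal S(X)-D(X)\}\subseteq\mathcal G(X)\subseteq\mathcal S(X) \tag{6.6}$$

*for all $X$ with $\theta(X)\ge\theta_0$. Then membership in $\mathcal S(X)$ is NP-hard to decide. Moreover, the family $\mathcal L$ does not satisfy (6.6).*

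*Proof.* By (6.6), $\Delta\in\mathcal S(X)$ in case (i) of Theorem 6.1, and $\Delta\notin\mathcal S(X)$ in case (ii). The reduction produces instances of case (ii), and these have $\Delta\in\mathcal L(X)$. ■

Thus, unless P = NP, the best factor attainable in polynomial time lies between $\theta_0/14$ and $K\theta_0$ for $p\ge2$, and between $\theta_0/32$ and $K\theta_0$ for $p=1$. We have not tried to optimize the constants. The hard instances violate the triangle inequality, so a better factor for metric dissimilarities is not excluded.

## Appendix

*Proof of Lemma 6.2.* We use the following result of Berman and Karpinski (1999). There is a rational $\gamma_0\in(0,1]$ such that, given a 3-regular graph with $k$ vertices and an integer $c$, it is NP-hard to distinguish a maximum cut of size at most $c$ from one of size at least $c+\gamma_0k$. We may assume $3k/4\le c\le3k/2$, since the maximum cut always lies in this range.

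Put $a=2c/k-3/2\in[0,3/2]$. Let $Q(z)=-\sum z_uz_v$, where the sum is over the edges. On sign vectors, $Q$ equals twice the size of the cut minus $3k/2$.

Let $q=2k$. Split $s\in\{\pm1\}^q$ into halves $s^1$ and $s^2$, and put $z=(s^1-s^2)/2$ and $w=(s^1+s^2)/2$. Define the quadratic form

$$s'\Phi s\triangleq Q(z)+\frac3k(\mathbf 1'w)^2-(3-a)\|w\|^2.$$

The absolute row sums of the symmetric matrix $\Phi$ are at most $3/4+3/2+3/2<4$, and $\mathbf 1'\Phi\mathbf 1=ak$. If $x$ is the fraction of nonzero elements of $w$, then

$$s'\Phi s\le Q(z)+akx-3kx(1-x). \tag{A.1}$$

Suppose the maximum cut is at most $c$. Then $Q(z)\le ak$ on $[-1,1]^k$, because $Q$ is affine in each variable. If $x\le1/2$, we have $akx\le3kx(1-x)$. If $x\ge1/2$, then $z$ has $k(1-x)$ nonzero elements, so $Q(z)\le\frac32k(1-x)\le3kx(1-x)$. Either way, (A.1) gives $s'\Phi s\le ak$.

If instead the maximum cut is at least $c+\gamma_0k$, some $s$ with $w=0$ has $s'\Phi s\ge ak+\gamma_0q$.

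Now put

$$E=\Phi+\frac{\gamma_0}{2q}\mathbf 1\mathbf 1'+5I.$$

Then $E\succeq I$, and its absolute row sums are at most 10. When the cut is large, the vector $s$ just found has $s'Es\ge\mathbf 1'E\mathbf 1+\gamma_0q/2$.

When the cut is small, let $s$ have $j\le q/2$ negative elements, and let $t$ differ from $s$ in $l$ places. Then $s'Es\le\mathbf 1'E\mathbf 1-\gamma_0j$ and $t'Et\le\mathbf 1'E\mathbf 1$. Therefore

$$s'Et=\tfrac12\{s'Es+t'Et-(s-t)'E(s-t)\}\le\mathbf 1'E\mathbf 1-\tfrac12\gamma_0j-2l.$$

Since $\nu\le2j+l$, the lemma holds with $\gamma=\gamma_0/4$. ■

*Proof of Lemma 6.3.* Let $B_0=\sum_{i<j}c_{ij}A_{ij}$. Consider the vectors that take opposite values at the two ends of each rod; the columns of $X^0$ are of this kind. They are eigenvectors of $B_0$, with eigenvalue $(p-1)/(2p)+(p+1)/(2p)=1$. On their orthogonal complement the rod terms vanish, and $B_0\preceq I/2$. Completing squares gives

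$$\eta\triangleq f_0(Y)-f_0(X^0)=\sum_{i<j}c_{ij}(d_{ij}(Y)-d_{ij}(X^0))^2+\operatorname{tr}Y'(I-B_0)Y. \tag{A.2}$$

Write the ends of rod $r$ in $Y$ as $z_r\pm\rho_ry_r$, with $\rho_r\ge0$ and $\|y_r\|=1$. Let $\hat Y$ have ends $\pm\ell_ry_r$. In (A.2) the trace is at least $\sum\|z_r\|^2$, and the rod terms add up to at least $\sum(\rho_r-\ell_r)^2$. Hence

$$\|Y-\hat Y\|^2\le2\eta. \tag{A.3}$$

Since $B_0\preceq I$, it follows that

$$\sum_{i<j}c_{ij}(d_{ij}(\hat Y)-d_{ij}(X^0))^2\le2\eta+2\|Y-\hat Y\|^2\le6\eta. \tag{A.4}$$

Take rods $r$ and $s$ from different axes. For each of the four pairs of their ends, the squared distances in $\hat Y$ and $X^0$ differ by $2\ell_r\ell_s|y_r'y_s|$. The two distances add up to at most $2(\ell_r+\ell_s)\le4\ell_r\ell_s$. So the four pairs together contribute at least $(y_r'y_s)^2/(8pq)$ to (A.4).

Let $S_k$ be the average of $y_ry_r'$ over the $2q$ rods of axis $k$, and put $\Psi=\sum_{k\ne l}\operatorname{tr}S_kS_l$. We have shown that

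$$q\Psi\le24p\eta. \tag{A.5}$$

Put $S=\sum_kS_k$. Since $\operatorname{tr}S_k=1$ and $\|S_k\|\le1$, we have $\|S-I\|^2\le\Psi$.

For each $k$, independently, draw $w_k$ uniformly from the directions $y_r$ of the rods of axis $k$. Let $W$ have columns $w_k$. Both $\|W'W-I\|^2$ and $\sum_{k\ne l}w_l'S_kw_l$ have expectation $\Psi$.

Let $O$, with columns $o_k$, be an orthogonal polar factor of $W$, and put $U=O-W$. Each singular value $x$ of $W$ satisfies $|1-x|\le|1-x^2|$ and $(1-x)^2\le|1-x^2|$. Therefore both $\|U\|$ and $\|UU'\|$ are at most $\|W'W-I\|$. Now

$$\begin{aligned}\sum_k(1-o_k'S_ko_k)&=\sum_{k\ne l}o_l'S_ko_l\ \le\ 2\sum_{k\ne l}w_l'S_kw_l+2\operatorname{tr}U'SU\\&\le2\sum_{k\ne l}w_l'S_kw_l+2\|W'W-I\|^2+2\sqrt\Psi\,\|W'W-I\|.\end{aligned}$$

The last expression has expectation at most $6\Psi$. Fix a draw for which it is at most $6\Psi$.

Give rod $r$ on axis $k$ the sign $\xi_r$ of $y_r'o_k$, with either sign if this is zero. Then $\|y_r-\xi_ro_k\|^2\le2\{1-(y_r'o_k)^2\}$. Reversing $o_k$ together with all signs on axis $k$ does not affect this, so we can take $\xi$ normalized. From $\ell_r\le4$ and (A.5),

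$$\|\hat YO-X^\xi\|^2\le64\cdot2q\cdot6\Psi\le18432\,p\eta.$$

Together with (A.3), this gives $\|YO-X^\xi\|^2\le4\eta+36864\,p\eta\le40000\,p\eta$. ■
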